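\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\jac}{Jac}
\DeclareMathOperator{\tri}{Tri}
\DeclareMathOperator{\Mj}{M_J}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Let}{\coloneqq}
\newcommand{\transp}{^{\top}}
\newcommand{\drv}{\mathrm{d}}

\swapnumbers
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[equation]{Example}
\newtheorem*{remarksnn}{Remarks and contributions}

\title[Convergence and blockwise sorting for the Kac--van Moerbeke flow]{A short proof of convergence and blockwise sorting for the finite Kac--van Moerbeke flow}
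\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Sutter, Chatterjee, Ramponi and Lygeros on the Kac--van Moerbeke flow of $n\times n$ zero-diagonal Jacobi matrices. The flow is isospectral and every solution converges to an equilibrium. If no super-diagonal entry vanishes initially, the limit consists of $2\times2$ blocks sorted by absolute value, preceded by a $1\times1$ zero block when $n$ is odd. Convergence follows from a telescoping sum. A single inequality then gives both the block structure and the order, for even and odd $n$ alike. The original statement asserts the sorted limit for every non-equilibrium initial condition, and in that generality it is false. We find the limit for all initial conditions, and determine exactly when the original formula holds.
\end{abstract}

\maketitle

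\section{Introduction and Main Result}
\label{s:intro}

An ordinary differential equation (o.d.e.) on matrices can find eigenvalues and put them in order. The best known instances are the Toda lattice, surveyed in \cite{Tomei}, and Brockett's double bracket flow \cite{Brockett}. For tridiagonal matrices with zero diagonal the same role is played by the lattice of Kac and van Moerbeke \cite{KvM}, also called the Volterra lattice. Its long-time behavior was studied by Moser \cite{Moser}, its gradient structure and equilibria by Penskoi \cite{Penskoi98,Penskoi07}, and its use for computing singular values by Chu \cite{Chu}.

Sutter, Chatterjee, Ramponi and Lygeros \cite[Theorem (1.2)]{SCRL} described the limit of this flow for both parities of $n$ and for entries of either sign. Their proof builds a double bracket representation and a Lyapunov function, applies the Krasovskij--LaSalle principle, classifies the equilibria, and then treats the two parities separately. In this article we obtain the theorem from two scalar identities, and we correct its last assertion for initial conditions with a vanishing super-diagonal entry.

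We first fix notation, which is close to that of \cite{SCRL}. Let $\D_{u,p}(c_1,\dots,c_{n-p})$ be the $n\times n$ matrix with $c_k$ in position $(k,k+p)$ and zeros elsewhere, let $\D_p\Let\D_{u,p}+\D_{u,p}\transp$, and let $[A,B]\Let AB-BA$. We write $\tri_0(n)$ for the vector space of real matrices
\[
H=\D_1(a_1,\dots,a_{n-1}),
\]
and we always put $a_0=a_n=0$. The set $\jac_0(n)$ of \emph{zero-diagonal Jacobi matrices} consists of those $H\in\tri_0(n)$ whose eigenvalues are distinct. The set $\Mj(H)$ consists of the matrices in $\tri_0(n)$ with the same characteristic polynomial as $H$. We call $H$ \emph{unreduced} if $a_1,\dots,a_{n-1}$ are all non-zero. Cutting an arbitrary $H\in\tri_0(n)$ at its vanishing super-diagonal entries writes it as a direct sum of unreduced matrices, possibly of size $1$. We call these its \emph{unreduced blocks}.

Conjugation by $\diag(1,-1,1,\dots)$ turns $H$ into $-H$. Hence, with $m\Let\lfloor n/2\rfloor$, the eigenvalues of $H$ are
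\[
\pm\lambda_1,\dots,\pm\lambda_m,\qquad 0\le\lambda_1\le\dots\le\lambda_m,
\]
together with one further $0$ if $n$ is odd. For $H\in\jac_0(n)$ all these inequalities are strict. With $\sgn(0)=0$, the \emph{sorted form} of $H$ is
\[
S(H)\Let
\begin{cases}
\D_1\bigl(\sgn(a_1)\lambda_1,\,0,\,\sgn(a_3)\lambda_2,\,0,\dots,\sgn(a_{n-1})\lambda_m\bigr), & n\text{ even},\\[2pt]
\D_1\bigl(0,\,\sgn(a_2)\lambda_1,\,0,\,\sgn(a_4)\lambda_2,\dots,\sgn(a_{n-1})\lambda_m\bigr), & n\text{ odd}.
\end{cases}
\]

\begin{theorem}\label{t:main}
Let $n\ge1$. For $H=\D_1(a_1,\dots,a_{n-1})$ put
\[
K(H)\Let\D_{u,2}(a_1a_2,\dots,a_{n-2}a_{n-1})-\D_{u,2}(a_1a_2,\dots,a_{n-2}a_{n-1})\transp,
\]
and consider the o.d.e.
\begin{equation}\label{e:flow}
\dot H(t)=[H(t),K(H(t))],\qquad H(0)=H_0\in\tri_0(n).
\end{equation}
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*,widest=iii]
\item\label{i:iso} The o.d.e.\ defines an isospectral flow on $\tri_0(n)$, and hence on $\jac_0(n)$.
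\item\label{i:eq} The solution exists for all $t\in\R$. As $t\to\infty$ it approaches the set of equilibria in $\Mj(H_0)$, and this set equals $\{H\in\Mj(H_0)\mid K(H)=0\}$.
\item\label{i:lim} The limit $\bar H\Let\lim_{t\to\infty}H(t)$ exists.
\item\label{i:sort} If $H_0$ is unreduced, then $\bar H=S(H_0)$. In general, if $B_1,\dots,B_r$ are the unreduced blocks of $H_0$ from top to bottom, then
\[
\bar H=S(B_1)\oplus\dots\oplus S(B_r).
\]
\end{enumerate}
\end{theorem}

\begin{remarksnn}\mbox{}
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item For $H_0\in\jac_0(n)$, assertions \ref{i:iso}--\ref{i:lim} are those of \cite{SCRL}. The fourth assertion there is that $\bar H=S(H_0)$ for every $H_0\in\jac_0(n)$ that is not an equilibrium. Its proof tacitly takes $H_0$ to be unreduced, and Example \ref{ex:counter} shows that the assertion can fail otherwise. Assertion \ref{i:sort} covers every initial condition, and Proposition \ref{p:exact} reads off from it exactly when the formula of \cite{SCRL} is correct.

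\item The shortest earlier argument known to us is in Moser's treatment of the scattering problem for this lattice \cite{Moser}. We summarize it from memory, for $n$ even and positive entries. It has four steps. Differentiating $\log(a_1a_3\cdots a_{2j-1})$ shows that $a_{2j}$ is square integrable. A bound on its derivative then gives $a_{2j}\to0$ (Barbalat's lemma). The remaining entries converge because they approach the fixed, finite spectrum. Finally, the decay of $a_{2j}$ orders their limits.

A second route passes to $H^2$, which splits into two solutions of the Toda lattice (see \cite{Moser} and \cite[\S10]{Damianou}). It then uses the proof for that lattice given in \cite[Proposition 2]{Tomei}, which combines monotone partial traces, Barbalat's lemma and the same ordering step. The result must afterwards be translated back from $H^2$ to $H$.

\item Both of our ingredients come from this circle of ideas. The sums in \eqref{e:sums} are the partial traces of the two Toda matrices just mentioned. Inequality \eqref{e:key} is the classical ordering step: a bounded non-zero coordinate cannot have a positive limiting growth rate. The same observation shows that the limit of an interior orbit of the replicator equation is a Nash equilibrium \cite{HS}. Isospectrality is proved by the usual computation for Lax equations \cite{Lax}.

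\item The simplification is to prove convergence first, and then to apply the ordering step to \emph{every} entry, including those that do not decay. This gives two monotone chains of limits. One is the sorted list. The other ends at the boundary value $a_n=0$, and so vanishes identically. The block structure, which takes a separate argument in each of the proofs above, therefore needs none here. We use no integrability estimate, Barbalat lemma, invariance principle or list of equilibria, and we do not separate the parities. The spectrum serves only to name the limits at the end, and its simplicity is not needed.
\end{enumerate}
\end{remarksnn}

\textit{Outline of the article:} Theorem \ref{t:main} is proved in \S\ref{s:proof}. In \S\ref{s:examples} we give examples and settle the range of validity of the formula $\bar H=S(H_0)$. Closing comments are in \S\ref{s:concl}.

\section{Proof of Theorem \ref{t:main}}
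\label{s:proof}

The only preliminary is to write \eqref{e:flow} in coordinates.

\begin{lemma}\label{l:coord}
The map $H\mapsto[H,K(H)]$ sends $\tri_0(n)$ into itself, and \eqref{e:flow} is the system
\begin{equation}\label{e:coord}
\dot a_k=(a_{k-1}^2-a_{k+1}^2)\,a_k,\qquad k=1,\dots,n-1.
\end{equation}
\end{lemma}

\begin{proof}
Let $U\Let\D_{u,1}(a_1,\dots,a_{n-1})$. Then $H=U+U\transp$ and $K(H)=U^2-(U\transp)^2$, so
\[
[H,K(H)]=C+C\transp,\qquad C\Let[U\transp,U^2]=(U\transp U)\,U-U\,(UU\transp).
\]
Here $U\transp U=\diag(a_0^2,\dots,a_{n-1}^2)$ and $UU\transp=\diag(a_1^2,\dots,a_n^2)$. Thus $C$ has the entry $(a_{k-1}^2-a_{k+1}^2)a_k$ in position $(k,k+1)$, and zeros elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The polynomial system \eqref{e:coord} has a unique maximal solution. For $k=1,\dots,n-1$ it satisfies
\begin{gather}
a_k(t)=a_k(0)\exp\int_0^t\bigl(a_{k-1}^2(s)-a_{k+1}^2(s)\bigr)\,\drv s,\label{e:exp}\\
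\frac{\drv}{\drv t}\bigl(a_1^2+\dots+a_k^2\bigr)=2\sum_{j=1}^k\bigl(a_{j-1}^2a_j^2-a_j^2a_{j+1}^2\bigr)=-2a_k^2a_{k+1}^2.\label{e:sums}
\end{gather}

\emph{Assertion \ref{i:iso}.} By \eqref{e:sums} with $k=n-1$, the sum $a_1^2+\dots+a_{n-1}^2$ is constant. So the solution is bounded and exists for all $t\in\R$. For every integer $p\ge1$,
\[
\frac{\drv}{\drv t}\tr H^p=p\tr\bigl(H^{p-1}[H,K(H)]\bigr)=0
\]
by cyclicity of the trace. These traces determine the characteristic polynomial (Newton's identities), so $H(t)\in\Mj(H_0)$ for all $t$.

\emph{Assertion \ref{i:lim}.} By \eqref{e:sums}, each sum $a_1^2+\dots+a_k^2$ is non-increasing. Being non-negative, it converges as $t\to\infty$. Taking differences, each $a_k^2$ converges. By \eqref{e:exp} the sign of $a_k$ is constant, so $a_k$ has a limit $b_k$, and $b_k=\sgn(a_k(0))\,|b_k|$. Thus $\bar H=\D_1(b_1,\dots,b_{n-1})$ exists, and it lies in $\Mj(H_0)$ by continuity.

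\emph{Assertion \ref{i:sort}.} Let $H_0$ be unreduced, and put $b_0=b_n=0$. Then
\begin{equation}\label{e:key}
|b_{k-1}|\le|b_{k+1}|\qquad\text{for all }k=1,\dots,n-1,
\end{equation}
since otherwise the integrand in \eqref{e:exp} would have a positive limit and $a_k$ would be unbounded. In other words,
\[
0=|b_n|\ge|b_{n-2}|\ge|b_{n-4}|\ge\cdots
\qquad\text{and}\qquad
|b_{n-1}|\ge|b_{n-3}|\ge|b_{n-5}|\ge\cdots.
\]
By the first chain, $\bar H$ is block-diagonal. Its blocks are $\bigl(\begin{smallmatrix}0&b_k\\ b_k&0\end{smallmatrix}\bigr)$ for $k=n-1,n-3,\dots$ with $k\ge1$, and a $1\times1$ zero block is left over at the top when $n$ is odd. The $2\times2$ blocks have eigenvalues $\pm|b_k|$, and $\bar H\in\Mj(H_0)$. So the second chain forces $|b_{n-1}|=\lambda_m$, $|b_{n-3}|=\lambda_{m-1}$, and so on. With the signs found above, this says that $\bar H=S(H_0)$.

For general $H_0$, an entry that vanishes initially stays zero by \eqref{e:exp}. Hence \eqref{e:coord} splits into independent systems of the same form, one for each $B_j$, and the unreduced case applies to each.

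\emph{Assertion \ref{i:eq}.} Global existence was shown above. If $K(H)=0$, then $H$ is an equilibrium. Conversely, at an equilibrium \eqref{e:sums} gives $a_ka_{k+1}=0$ for all $k$, that is, $K(H)=0$. By \ref{i:sort}, no two consecutive $b_k$ are non-zero. So $K(\bar H)=0$, and $H(t)$ converges to a point of the stated set.
\end{proof}

\section{Examples}
\label{s:examples}

The first example is unreduced. The second shows what a vanishing entry can do.

\begin{example}
The matrix $H_0=\D_1(5,-6,-2)$ is treated numerically in \cite{SCRL}. Its characteristic polynomial is $z^4-65z^2+100$, so
\[
\lambda_1=\tfrac12\bigl(\sqrt{85}-\sqrt{45}\bigr)\approx1.26,\qquad
\lambda_2=\tfrac12\bigl(\sqrt{85}+\sqrt{45}\bigr)\approx7.96,
\]
and $\bar H=\D_1(\lambda_1,0,-\lambda_2)$. Formula \eqref{e:exp} also gives the decay rate of the middle entry:
\[
\lim_{t\to\infty}\frac1t\log|a_2(t)|=\lambda_1^2-\lambda_2^2=-15\sqrt{17}\approx-61.8.
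\]
This agrees with the fast convergence observed there.
\end{example}

\begin{example}\label{ex:counter}
The matrix $H_0=\D_1(3,4,0,1)$ has the distinct eigenvalues $0,\pm1,\pm5$, so it lies in $\jac_0(5)$. It is not an equilibrium, because $a_1a_2\ne0$. By \eqref{e:coord}, $a_3\equiv0$ and $a_4\equiv1$, and Theorem \ref{t:main} gives
\[
\bar H=\D_1(0,5,0,1)\ne\D_1(0,1,0,5)=S(H_0).
\]
For an example of even size, take $H_0=\D_1(2,3,2,0,2)$. Its unreduced blocks have eigenvalues $\pm1,\pm4$ and $\pm2$. So $H_0$ is a non-equilibrium point of $\jac_0(6)$, and
\[
\bar H=\D_1(1,0,4,0,2)\ne\D_1(1,0,2,0,4)=S(H_0).
\]
\end{example}

In both cases an eigenvalue would have to cross a vanishing entry to reach its sorted position. This is the only obstruction.

\begin{proposition}\label{p:exact}
Let $H_0\in\jac_0(n)$ have unreduced blocks $B_1,\dots,B_r$. Then $\bar H=S(H_0)$ if and only if, for each $j<r$, every eigenvalue of $B_j$ is smaller in absolute value than every eigenvalue of $B_{j+1}$.
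\end{proposition}

\begin{proof}
Suppose that the condition holds. A block of odd size has the eigenvalue $0$, so only $B_1$ can have odd size. The non-zero super-diagonal entries of $\bar H=S(B_1)\oplus\dots\oplus S(B_r)$ therefore have the indices $k=n-1,n-3,\dots$. Their signs are $\sgn(a_k(0))$, and their absolute values are $\lambda_1,\dots,\lambda_m$ from top to bottom. Hence $\bar H=S(H_0)$.

Conversely, suppose that $\bar H=S(H_0)$. None of the $2\times2$ blocks of $S(H_0)$ vanishes, since $\bar H$ has distinct eigenvalues. So $\bar H^2$ is diagonal with non-decreasing entries. As $\bar H^2=S(B_1)^2\oplus\dots\oplus S(B_r)^2$, these entries are the squared eigenvalues of $B_1$, followed by those of $B_2$, and so on. This gives the condition with weak inequalities. They are strict because the spectra of the $B_j$ are disjoint and symmetric about $0$.
\end{proof}

\section{Conclusions and Future Direction}
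\label{s:concl}

The limit of \eqref{e:flow} is governed by the identities \eqref{e:exp} and \eqref{e:sums}. The second makes the squared entries converge. The first fixes the signs and, within each unreduced block, orders the limits of entries two places apart. The boundary condition then turns this ordering into block-diagonal form.

Both identities use the tridiagonal structure. Our argument therefore does not address the conjecture in \cite[\S4]{SCRL} about the extension of the flow to all symmetric matrices. It would be interesting to know whether that extension has a comparable family of monotone quantities.

\end{document}
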